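# Minority Collapse in Deep Linear Networks: From Global Minimizers to the Lifetime of Each Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In the unconstrained features model with $M$ linear layers, square loss and weight decay, global minimizers arrange the large classes in an orthogonal frame and erase every class below an explicit size. For $M\ge2$ the objective also has non-global local minima, so this does not tell us which classes a trained network retains. We answer that question for arbitrary class sizes. From a Gaussian initialization of sufficient width and scale, gradient flow converges to an orthogonal frame whose collapse threshold is smaller than the global one by exactly the factor $(M+1)^{1+1/M}/4$. Stochastic gradient descent that samples classes in minibatches, with constant step size $\eta$, reaches the same frame but does not stay there. Up to rotations, its entire infinite trajectory synchronizes with one scalar Markov chain per class. The classes then disappear permanently, the rarest first. Class $k$ lasts $\exp((V_k+o(1))/\eta)$ steps, where $V_k$ is an explicit one-dimensional integral. A nonzero global minimizer is one temporary stage in this sequence.

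## 1 Introduction

Classifiers trained well past zero error tend to develop a rigid last layer, called Neural Collapse ($\mathcal{NC}$) by Papyan et al. (2020). The features of each class merge $(\mathcal{NC}1)$, the class-means form a regular frame $(\mathcal{NC}2)$, and each classifier aligns with its class-mean $(\mathcal{NC}3)$. On imbalanced data, small classes can lose their representation altogether. Fang et al. (2021) named this Minority Collapse.

Dang et al. (2023) determined the global minimizers of the unconstrained features model (UFM) with mean squared error (MSE) loss and $M$ linear layers. Classes above a threshold size form a general orthogonal frame (GOF), and all other classes are mapped to zero. Results of this kind are meant to predict the outcome of training. With one layer, a benign landscape supports that use (Zhou et al., 2022). With $M\ge2$ there are local minima of many ranks (Chen et al., 2025), and the algorithm decides which classes survive.

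**Contributions:** We determine that outcome for every depth $M\geq2$, for both balanced and imbalanced data.

**1. UFM + MSE + deep linear network + gradient flow:** From wide Gaussian initialization, training converges to the GOF containing *every* class that can be nonzero at a critical point. This gives the exact threshold for Minority Collapse (Theorem 3.1).

**2. UFM + MSE + deep linear network + SGD, geometry:** Under class-sampled stochastic gradient descent (SGD) with a small constant step, the collapsed geometry emerges exponentially fast, with no noise floor. Only one length per class remains random (Theorem 4.1).

**3. UFM + MSE + deep linear network + SGD, lifetimes:** Every class is eventually lost. We compute the exact exponent of its lifetime in terms of its size, its sampling rate, the depth, the batch size and the weight decay (Theorem 4.2).

**Related works:** Ziyin et al. (2022) showed that weight decay makes the origin a local minimum of a deep linear network. For scalar outputs, they distinguished the existence of a nonzero solution from its optimality. Chen et al. (2025) classified the critical points of regularized deep matrix factorization and deduced generic convergence to *some* local minimum. The value $n_{\rm dyn}$ below appears there as the place where critical points degenerate. We identify which minimum is selected. Súkeník et al. (2024) and Garrod & Keating (2024) observed in related models that large width favors collapsed solutions even when they are suboptimal. Theorem 3.1 proves an effect of this type.

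Decoupled scalar modes go back to Saxe et al. (2014), who started from aligned weights. Zhao & Thrampoulidis (2026) use them for the imbalanced one-layer UFM with small initialization. The first step of our proof is a lazy-training estimate in the style of Du & Hu (2019). Jacot et al. (2025) combine such an estimate with weight decay to obtain approximate $\mathcal{NC}$ under weak regularization.

The closest work on SGD is Wang & Jacot (2024). For matrix completion, they show that low-rank sets are absorbing and that jumps to lower rank have positive probability. Our irreversibility has the same mechanism, and we add the order and the sharp exponential time of the jumps. Chen et al. (2023) study attraction to invariant sets through diffusion models. Azizian et al. (2024) develop the large deviation theory of Freidlin & Wentzell (2012) for SGD with nondegenerate noise, whereas our noise is degenerate. Our scalar estimates use the classical exponential martingale and tilting method of ruin theory.

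**Notation:** $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean or Frobenius norm, also for tuples of matrices. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. Positive constants $c,C$ may change from line to line.

## 2 Problem Setup

### 2.1 Formulation under the Unconstrained Features Model

There are $K\ge2$ classes of sizes $n_1\ge\dots\ge n_K\geq1$, with total $N$ and one-hot label matrix $Y\in\mathbb R^{K\times N}$. Fix $M\ge2$, a width $d\ge K$ and $\lambda>0$. Put $L=M+1$ and $y_k=\sqrt{n_k}$.

The parameters $\theta=(W_0,\dots,W_M)$ are the features $W_0=[h_{k,i}]\in\mathbb R^{d\times N}$, the layers $W_1,\dots,W_{M-1}\in\mathbb R^{d\times d}$, and the classifier $W_M\in\mathbb R^{K\times d}$. The output is $Z=W_M\cdots W_0$. We use the bias-free objective of Dang et al. (2023) with a common weight decay:

$$f(\theta)=\frac1{2N}|Z-Y|^2+\frac\lambda2|\theta|^2. \tag{1}$$

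This objective is invariant under orthogonal changes of basis in the $M$ hidden spaces, which we call *rotations*. Let $\operatorname{dist}(\theta,\theta')$ be the least distance from $\theta$ to a rotation of $\theta'$.

**Definition 2.1 (GOF state).** For $w\in[0,\infty)^K$, the state $\Theta(w)$ has features $h_{k,i}=(w_k/y_k)e_k$. Each of $W_1,\dots,W_M$ has $(k,k)$ entry $w_k$ for $k\le K$, and all other entries zero.

Such a state has collapsed features, orthogonal class-means and aligned classifiers. Class $k$ is erased when $w_k=0$. A positive coordinate is stationary exactly when $\rho_k(w_k)=1$, where

$$\rho_k(w)=\frac{N\lambda}{w^{M-1}(y_k-w^L)},\qquad 0<w<y_k^{1/L}.$$

The denominator is unimodal, with its maximum at $w_k^\circ=\big(\frac{M-1}{2M}y_k\big)^{1/L}$. Define

$$n_{\rm glob}=\frac{M^2(N\lambda)^{1+1/M}}{(M-1)^{1-1/M}},\qquad n_{\rm dyn}=\frac{4\,n_{\rm glob}}{(M+1)^{1+1/M}}. \tag{2}$$

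Evaluating at $w_k^\circ$ shows that $\rho_k=1$ has no root if $n_k<n_{\rm dyn}$. If $n_k>n_{\rm dyn}$, it has two simple roots $w_k^-<w_k^\circ<w_k^+$, and $\rho_k<1$ exactly between them.

**Throughout, we assume $n_k\ne n_{\rm dyn}$ for all $k$.** This excludes at most $K$ values of $\lambda$. Set

$$r_{\rm dyn}=\#\{k:n_k>n_{\rm dyn}\},\qquad \Theta_r=\Theta(w_1^+,\dots,w_r^+,0,\dots,0)\quad(0\le r\le r_{\rm dyn}).$$

If no $n_k$ equals $n_{\rm glob}$, Theorem 4.4 of Dang et al. (2023) identifies the global minimizers as the rotations of $\Theta_{r_{\rm glob}}$, where $r_{\rm glob}=\#\{k:n_k>n_{\rm glob}\}$.

### 2.2 Training Algorithms

Gradient flow is $\dot\theta=-\nabla f(\theta)$. For SGD, define the class losses

$$\ell_k(\theta)=\frac1{2n_k}\sum_{i=1}^{n_k}|W_M\cdots W_1h_{k,i}-e_k|^2 .$$

Fix a batch size $B$ and sampling probabilities $q_k>0$ that are a nondecreasing function of $n_k$. This includes natural sampling, $q_k=n_k/N$, and class-balanced sampling, $q_k=1/K$.

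At step $t$, draw $B$ labels independently from $q$. Let $\xi_{k,t}$ be the number of draws of class $k$ divided by $Bq_k$, and update

$$\theta_{t+1}=\theta_t-\eta\nabla f_t(\theta_t),\qquad f_t=\sum_k\xi_{k,t}\frac{n_k}N\ell_k+\frac\lambda2|\theta|^2. \tag{3}$$

Thus $\mathbb Ef_t=f$ for every $q$.

The noise in (3) is the class composition of the batch. Under natural sampling, $\nabla f_t$ is the conditional expectation of the usual minibatch gradient given the labels. On states satisfying $\mathcal{NC}1$, (3) is then exactly ordinary minibatch SGD for the $L$-layer linear network whose class-$k$ inputs all equal $e_k/\sqrt{n_k}$.

## 3 Neural Collapse in Deep Linear Networks under Gradient Flow

**Theorem 3.1.** *There are $s_1,c,C>0$, depending only on $M$, $\lambda$ and the class sizes, with the following property. Let $d\ge K$ and $s\ge s_1$, and draw all entries of $\theta(0)$ independently from $\mathcal N(0,s^2/d)$. With probability at least $1-Ce^{-cd}$, gradient flow satisfies*

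$$\operatorname{dist}(\theta(t),\Theta_{r_{\rm dyn}})\to0\qquad(t\to\infty).$$

*In particular, class $k$ is erased if and only if $n_k<n_{\rm dyn}$.*

The proof is in Appendix B. The network first fits all classes, and weight decay then removes the initialization. During this second phase, a sign symmetry and Gaussian concentration keep different classes nearly uncoupled. An AM–GM inequality shows that unbalanced layers can only strengthen the force that restores each class. Hence no class with a stable root falls through its unstable one.

Theorem 3.1 has the following consequences.

- **Training can miss the global minimum.** It does so whenever some class size lies in $(n_{\rm dyn},n_{\rm glob})$. The ratio of these thresholds is about $1.6$, $2.4$ and $3.2$ at depths $3$, $6$ and $9$.
- **The dynamical threshold stays bounded with depth.** As $M\to\infty$, we have $n_{\rm glob}\sim MN\lambda$, so the global minimizer is eventually the zero network. In contrast, $n_{\rm dyn}\to4N\lambda$.

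**Remark 3.2.** There is no upper bound on $s$, so the theorem covers any fixed entrywise variance at large width. A lower bound is necessary. If $m=\max_l\|W_l\|$ is small, the loss gradients have operator norm $O(m^M)$, weight decay dominates, and the flow tends to zero.

## 4 Minority Collapse in Deep Linear Networks under Stochastic Gradient Descent

Fix any $\theta_0$ from which gradient flow converges to $\Theta_r$ up to rotations, where $r\ge1$ and either $r=K$ or $n_r>n_{r+1}$. If $r_{\rm dyn}\geq1$, Theorem 3.1 supplies such points with $r=r_{\rm dyn}$. In this section, probabilities refer to the minibatches. Constants may depend on all fixed data, including $d$ and $\theta_0$, but not on $\eta$ or $t$.

### 4.1 GOF Structure along the Whole Trajectory

Use the minibatches of (3) to drive the scalar Markov chains

$$w_{k,t+1}=(1-\eta\lambda)w_{k,t}+\frac{\eta\,\xi_{k,t}}N\,w_{k,t}^M\,(y_k-w_{k,t}^L). \tag{4}$$

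Start them at $w_{k,0}=y_k^{1/L}$ for $k\le r$, and at $0$ for $k>r$.

**Theorem 4.1.** *For every $\gamma>0$ there are $c,C,\eta_0>0$ such that, for $\eta<\eta_0$, with probability at least $1-\gamma$,*

$$\operatorname{dist}(\theta_t,\Theta(w_t))\le Ce^{-c\eta t}\qquad\text{for all }t\ge0 .$$

In particular, within-class variability and the inner products between different classes decay exponentially, although the step size is constant. The estimate remains valid through every change of rank.

### 4.2 The Lifetime of a Class

For $q,\rho\in(0,1)$, let $\varphi(q,\rho)$ be the unique positive solution of

$$e^{\varphi}\big(1-q+q\,e^{-\varphi/(q\rho)}\big)=1. \tag{5}$$

For $k\le r$, define

$$\boxed{\,V_k=\frac B\lambda\int_{w_k^-}^{w_k^+}\varphi\big(q_k,\rho_k(w)\big)\,\frac{dw}w\,} \tag{6}$$

The *lifetime* $T_k$ is the last step at which the $k$-th row of the classifier has norm at least $w_k^-/2$.

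**Theorem 4.2.** *The following hold.*

*(a) As $\eta\to0$, $\eta\log T_k\to V_k$ in probability for each $k\le r$. With probability tending to one, $\theta_t\to0$ as $t\to\infty$.*

*(b) Let $\tau>0$ differ from all $V_k$, and put $r(\tau)=\#\{k\le r:V_k>\tau\}$. As $\eta\to0$,*

$$\operatorname{dist}\big(\theta_{\lfloor e^{\tau/\eta}\rfloor},\Theta_{r(\tau)}\big)\to0\quad\text{in probability}.$$

*(c) If $n_k>n_j$, then $V_k>V_j$. With the other parameters fixed, the integral (6) satisfies*

$$V_k\sim\frac{B\,\log\frac1{1-q_k}}{M-1}\cdot\frac{\log(1/\lambda)}{\lambda}\qquad(\lambda\to0). \tag{7}$$

Appendices C and D contain the proofs. The main difficulty is to exclude faster escapes that mix different classes. Near a stable GOF, two trajectories driven by the same batches contract toward each other modulo rotations. The contraction accumulated while waiting for a rare event exceeds everything that the event can undo. Classes of equal size create flat directions once one of them is lost. We handle these by showing that their lifetimes agree up to bounded factors.

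Theorem 4.2 has the following consequences.

- **The collapse threshold rises with training time.** A nonzero global minimizer is observed at time $e^{\tau/\eta}$ only for the bounded range of $\tau$ on which $r(\tau)=r_{\rm glob}$. Afterwards SGD moves permanently to states of higher loss.
- **Depth shortens lifetimes.** In (7) the exponent is proportional to $1/(M-1)$.
- **Sampling matters even when the objective is fixed.** Every $q$ gives the same landscape and the same gradient flow. Yet the exponent (7) of a rare class is nearly proportional to $q_k$. An et al. (2021) found a related advantage of resampling over reweighting using diffusion approximations.

**Remark 4.3.** The discreteness of the batch affects the exponent. Replacing the class indicator in (5) by a Gaussian with the same mean and variance gives $\varphi=2q\rho(1-\rho)/(1-q)$. The expression (6) is then $O(1/\lambda)$ and misses the logarithm in (7).

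## 5 Concluding Remarks

In the deep linear UFM, training produces the orthogonal geometry found by Dang et al. (2023), but global optimality does not decide which classes belong to it. Gradient flow from wide initialization keeps every class that can be kept, and SGD removes them in order of size at explicit exponential times.

The thresholds and exponents are exact, but our bounds on the required width and step size are not explicit. Section 4 also relies on a feature update being shared by its class. We have not proved that (6) remains exact when each free feature is sampled separately. Finally, the trajectories $\Theta(w_t)$ solve (3) with ReLU layers as well. Whether they attract randomly initialized ReLU networks is left open.

# Appendix

## A Supporting Lemmas

Choose an orthonormal basis of $\mathbb R^N$ that begins with the $K$ normalized class indicators, with every basis vector supported on one class. In this basis $Y=[\operatorname{diag}(y),0]$. Every factor of $\Theta(w)$, including $W_0$, is then diagonal with entries $w_k$. The change of basis preserves both algorithms and the Gaussian initialization, and we use it from now on. Write $R=Z-Y$.

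Let $D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$, and call $\theta$ *balanced* if all $D_l$ vanish. Direct computation gives

$$W_{l+1}^\top\nabla_{W_{l+1}}f-(\nabla_{W_l}f)W_l^\top=\lambda D_l. \tag{8}$$

So critical points are balanced, and $\dot D_l=-2\lambda D_l$ along gradient flow. Put

$$F(Z)=\frac1{2N}|Z-Y|^2+\frac{L\lambda}2\sum_i\sigma_i(Z)^{2/L}.$$

We use the following standard facts (Arora et al., 2018; Wang et al., 2023; Dang et al., 2023, Appendix D.2).

- For every $\theta$, $f(\theta)\ge F(Z)$.
- For balanced $\theta$, equality holds, $W_MW_M^\top=(ZZ^\top)^{1/L}$, and $W_0^\top W_0=(Z^\top Z)^{1/L}$.
- Balanced states with the same output are rotations of each other.

**Lemma A.1.** *The output of a critical point has the form $[A,0]$, where $A$ is symmetric and block diagonal over the groups of equal-sized classes. The block containing $k$ has eigenvalues in $\{0,(w_k^-)^L,(w_k^+)^L\}$ if $k\le r_{\rm dyn}$, and is zero otherwise.*

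*Proof.* Stationarity in $W_M$ and $W_0$ gives

$$RZ^\top=-N\lambda(ZZ^\top)^{1/L},\qquad Z^\top R=-N\lambda(Z^\top Z)^{1/L}.$$

For a singular triple $(\sigma,u,v)$ of $Z$ with $\sigma>0$, these imply $Yv=yu$ and $Y^\top u=yv$, where $y=\sigma+N\lambda\sigma^{2/L-1}$. Thus $u$ is supported on the classes with $y_k=y$, we have $v=(u,0)$, and $\rho_k(\sigma^{1/L})=1$. ∎

For $S\subseteq\{1,\dots,r_{\rm dyn}\}$, let $\Theta_S$ be the GOF state with $w_k=w_k^+$ on $S$ and $w_k=0$ elsewhere. Let $Z_S$ be its output. Call $S$ *ordered* if $n_k\ge n_j$ whenever $k\in S$ and $j\notin S$. Call it *strictly ordered* if all these inequalities are strict.

Local minimality in the next lemma is known (Chen et al., 2025). We prove the quantitative form that we need.

**Lemma A.2.** *If $S$ is ordered, then $\nabla^2f(\Theta_S)\succeq0$. If $S$ is strictly ordered, then*

$$F(Z)-F(Z_S)\ge c|Z-Z_S|^2\quad\text{near }Z_S, \tag{9}$$

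*and the kernel of $\nabla^2f(\Theta_S)$ is the tangent space to the rotations of $\Theta_S$.*

*Proof.* Permute equal-sized classes so that $Z_S=[\operatorname{diag}(x),0]$ with $x$ nonincreasing. By Ky Fan's inequality, $\Gamma_m=\sum_{i\le m}(\sigma_i(Z)-Z_{ii})\ge0$. For any $a\in\mathbb R^K$, with $a_{K+1}=0$, summation by parts gives

$$|Z-[\operatorname{diag}(a),0]|^2=\sum_i(\sigma_i-a_i)^2+2\sum_m(a_m-a_{m+1})\Gamma_m. \tag{10}$$

The function $\sigma\mapsto(\sigma-y_i)^2/(2N)+L\lambda\sigma^{2/L}/2$ has a local minimum at $x_i$ with at least quadratic growth. For $i\in S$ this holds because $w_i^+$ is the larger, simple root of $\rho_i=1$. For $x_i=0$ it holds because $2/L<1$. Taking $a=y$ in (10), we obtain near $Z_S$

$$F(Z)-F(Z_S)\ge c\sum_i(\sigma_i-x_i)^2+\frac1N\sum_m(y_m-y_{m+1})\Gamma_m\ge0 .$$

Since $f\ge F$ with equality at $\Theta_S$, this point is a local minimum. If $S$ is strictly ordered, then $x_m-x_{m+1}\le C(y_m-y_{m+1})$ for all $m$. Taking $a=x$ in (10) now gives (9).

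Let $S$ be strictly ordered, and let $v=(v_0,\dots,v_M)$ lie in the kernel. By (9), $dZ(v)=0$. Differentiating (8) gives $dD_l(v)=0$. Tangent vectors to rotations lie in the kernel, so we may subtract them from $v$.

Fix $k\in S$ and any index $j\ne k$. Put $a_l=(v_l)_{jk}$ and $b_l=(v_l)_{kj}$. Entries that do not exist count as zero, and $w_j=0$ for $j\notin S$.

An infinitesimal rotation of the $(j,k)$ plane between layers $l$ and $l+1$ changes only $a_l,b_l,a_{l+1},b_{l+1}$. It changes $a_l$ by an arbitrary multiple of $w_k>0$. Subtracting these successively, we arrange $a_0=\dots=a_{M-1}=0$. Then $dZ(v)_{jk}=w_k^Ma_M$ forces $a_M=0$.

The equation $dD_l(v)_{jk}=0$ now reads $w_kb_{l+1}=w_jb_l$. Therefore

$$0=dZ(v)_{kj}=b_0w_k^M\sum_{l=0}^M(w_j/w_k)^{2l},$$

and all $b_l$ vanish. For the diagonal entries, $dD_l(v)_{kk}=0$ makes $(v_l)_{kk}$ independent of $l$, and $dZ(v)_{kk}=0$ makes it zero.

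What remains of $v$ is supported on rows and columns outside $S$. The output of $\Theta_S+\epsilon v$ is then $Z_S+O(\epsilon^L)$ with $L\ge3$. So the Hessian form at $v$ equals $\lambda|v|^2$, and $v=0$. ∎

## B Proof of Theorem 3.1

Constants in this appendix do not depend on $d$ or $s$. By enlarging $C$, we may assume $d\ge2N$.

Write $W_{>l}=W_M\cdots W_{l+1}$ and $W_{<l}=W_{l-1}\cdots W_0$, with empty products equal to the identity. Put $P_l=W_{>l}W_{>l}^\top$ and $Q_l=W_{<l}^\top W_{<l}$. Then

$$\dot Z=-\frac1N\sum_{l=0}^MP_lRQ_l-L\lambda Z. \tag{11}$$

Set $s(t)=se^{-\lambda t}$, $U_l=W_l/s(t)$ and $G=U(0)$. The entries of $G$ are $\mathcal N(0,1/d)$, and

$$\dot U_l=-\frac{s(t)^{M-1}}N\,U_{>l}^\top R\,U_{<l}^\top. \tag{12}$$

For a small constant $\epsilon_0$, let $\mathcal G$ be the event

$$\max_l\|G_l\|\le3,\qquad G_{<M}^\top G_{<M}\succeq\tfrac12I_N,\qquad |G_M\cdots G_0|\le\epsilon_0 .$$

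It has probability at least $1-Ce^{-cd}$. The first condition is the usual Gaussian norm bound. For a unit vector $v$, $|G_{<M}v|^2$ is a product of $M$ independent $\chi^2_d/d$ variables, which gives the second by polarization. For the third, condition on the first $M$ factors: the output entries are Gaussian with variance at most $9^M/d$. We work on $\mathcal G$.

**Step 1: the network fits every class.** Choose $\epsilon_1$ so that $\max_l\|U_l-G_l\|\le\epsilon_1$ implies $\|U_l\|\le4$ and $U_{<M}^\top U_{<M}\succeq I/4$. Let $s_0$ be a large constant, put $s_1=2s_0$, and define $t_0$ by $s(t_0)=s_0$.

All terms $\langle R,P_lRQ_l\rangle$ are nonnegative. While $t\le t_0$ and $\max_l\|U_l-G_l\|\le\epsilon_1$, the term $l=M$ of (11) gives

$$\frac d{dt}|R|\le-\Big(\frac{s(t)^{2M}}{4N}+L\lambda\Big)|R|+L\lambda|Y|. \tag{13}$$

Integrating the resulting inequality for $|R|/s(t)^L$ yields

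$$\frac{|R(t)|}{s(t)^L}+\frac1{4N}\int_0^ts(u)^{M-1}|R(u)|\,du\le\epsilon_0+\frac{2|Y|}{s_0^L}. \tag{14}$$

Choose $\epsilon_0$ and $s_0$ so that the right side is less than $\min(1,4^{-L}\epsilon_1)$. By (12), the displacement stays strictly below $\epsilon_1$. Hence (13) and (14) hold up to $t_0$.

Apply (13) on the interval where $s(t)$ falls from $2s_0$ to $s_0$. For $s_0$ large enough,

$$|R(t_0)|\le(2s_0)^L\,2^{-s_0^{2M}/(4N\lambda)}+\frac{4NL\lambda|Y|}{s_0^{2M}}\le\frac12 .$$

Since $y_k\ge1$, it follows that $Z_{kk}(t_0)\ge y_k/2>(w_k^\circ)^L$ for all $k$.

For $t\ge t_0$ we have

$$\|D_l(t)\|\le9s_0^2e^{-2\lambda(t-t_0)},\qquad \max_l\|W_l(t)\|\le C. \tag{15}$$

The second bound follows from $\frac d{dt}|W_M|^2\le|Y|^2/(2N)-2\lambda|W_M|^2$ and $\|W_l\|^2\le\|W_{l+1}\|^2+\|D_l\|$.

**Step 2: the classes decouple.** Fix $T,\epsilon>0$. We show that, outside an event of probability $Ce^{-cd}$, all off-diagonal entries of $Z$, $P_l$ and $Q_l$ are at most $\epsilon$ in absolute value throughout $[t_0,t_0+T]$.

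Take two initializations in $\mathcal G$, with normalized solutions $U,\tilde U$. Let $\Pi(U)=U_M\cdots U_0$ and $v=U-\tilde U$. Up to time $t_0+T$ all normalized factors have bounded operator norm. So both $d\Pi_U(v)$ and $d\Pi_{\tilde U}(v)$ equal $\Pi(U)-\Pi(\tilde U)+O(|v|^2)$. Moreover, $R-\tilde R$ is a positive multiple of $\Pi(U)-\Pi(\tilde U)$. Thus (12) gives

$$\frac12\frac d{dt}|v|^2=-\frac{s(t)^{M-1}}N\big(\langle R,d\Pi_U(v)\rangle-\langle\tilde R,d\Pi_{\tilde U}(v)\rangle\big)\le Cs(t)^{M-1}(|R|+|\tilde R|)\,|v|^2 .$$

By (14) and (15), the coefficient of $|v|^2$ has bounded integral on $[0,t_0+T]$. At each time in $[t_0,t_0+T]$, every entry under consideration is therefore a $C$-Lipschitz function of $G\in\mathcal G$.

For $j\le N$, change the sign of column $j$ of $W_0$ and, if $j\le K$, of row $j$ of $W_M$. This preserves $f$, the event $\mathcal G$ and the Gaussian law. Each off-diagonal entry is odd under one of these sign changes. Extend it to a Lipschitz function on the whole space and take the odd part. The result has mean zero and agrees with the entry on $\mathcal G$.

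By Gaussian concentration, this function exceeds $\epsilon/2$ in absolute value with probability at most $2e^{-cd}$. The entries are Lipschitz in time by (15), so a union bound over a fixed finite grid of times proves the claim.

**Step 3: no class crosses its barrier.** On this event, (11) gives

$$\dot Z_{kk}=\frac{\kappa_k}N(y_k-Z_{kk})-L\lambda Z_{kk}+O(\epsilon),\qquad \kappa_k=\sum_{l=0}^M|W_{>l}^\top e_k|^2\,|W_{<l}e_k|^2 .$$

For $l<M$, Cauchy–Schwarz gives $|W_{>l}^\top e_k|\,|W_{<l+1}e_k|\ge|Z_{kk}|$. The product of the $L$ summands of $\kappa_k$ is thus at least $|Z_{kk}|^{2M}$. By AM–GM, $\kappa_k\ge L|Z_{kk}|^{2M/L}$.

Let $k\le r_{\rm dyn}$. Whenever $Z_{kk}=(w_k^\circ)^L$, we obtain

$$\dot Z_{kk}\ge L\lambda(w_k^\circ)^L\big(\rho_k(w_k^\circ)^{-1}-1\big)-C\epsilon>0$$

for small $\epsilon$. Hence, throughout $[t_0,t_0+T]$, the output is within $C\epsilon$ of the closed set

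$$\mathcal D=\{[\operatorname{diag}(x),0]:x_k\ge(w_k^\circ)^L\text{ for all }k\le r_{\rm dyn}\}.$$

**Step 4: descent, uniformly in the width.** Let $\mathcal Z$ be the compact set of matrices described in Lemma A.1. We claim that for each $\delta>0$ there are $T_\delta,c_\delta>0$ such that, for $t\ge t_0+T_\delta$,

$$\begin{aligned}F(Z(t+u))&\le F(Z(t))+\delta&&\text{for }0\le u\le1,\\ F(Z(t+1))&\le F(Z(t))-c_\delta&&\text{if }Z(t)\text{ is at distance at least }\delta\text{ from }\mathcal Z.\end{aligned} \tag{16}$$

Consider any sequence of widths, scales, initializations in $\mathcal G$ and times with $t-t_0\to\infty$. Since $W_M$ has rank at most $K$, Weyl's inequality and (15) give $\sigma_{K+1}(W_l(t))\to0$ for all $l$. Truncate each factor to rank $K$. The truncated network uses at most $2K$ dimensions of each hidden space. After rotations and passage to a subsequence, it converges to a balanced network $\theta_\infty$ of width $2K$.

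On sets bounded in operator norm, $\nabla f$ is Lipschitz in that norm with a constant independent of $d$. By Gronwall's inequality, $Z(t+u)$ converges uniformly for $u\in[0,1]$ to the output of the flow from $\theta_\infty$. That flow stays balanced, so $F=f$ along it. This value is nonincreasing, and it decreases strictly unless the initial output lies in $\mathcal Z$. A sequence violating (16) with $T_\delta\to\infty$ and $c_\delta\to0$ is therefore impossible.

**Step 5: convergence.** Let $Z_*$ be the output of $\Theta_{r_{\rm dyn}}$. It is isolated in $\mathcal Z$ and is the only point of $\mathcal Z\cap\mathcal D$. So $\mathcal Z\setminus\{Z_*\}$ has positive distance from $\mathcal D$.

Choose a closed ball $\mathcal B$ around $Z_*$ on which (9) holds and $Z_*$ is the nearest point of $\mathcal Z$. Let $m>0$ be the minimum of $F-F(Z_*)$ on its boundary. Choose $\delta\le m/4$ so small that:

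- the $\delta$-ball around $Z_*$ lies in $\mathcal B$, and $F-F(Z_*)\le m/4$ on it;
- $2\delta$ is less than the distance from $\mathcal Z\setminus\{Z_*\}$ to $\mathcal D$.

The values $F(Z(t))$ are bounded for $t\geq t_0$. By (16), there is a constant $T$ such that the output comes within $\delta$ of $\mathcal Z$ at some time in $[t_0+T_\delta,t_0+T]$. Apply Steps 2 and 3 with this $T$ and with $\epsilon$ small. At that time the output must be within $\delta$ of $Z_*$.

Suppose that $t\geq t_0+T_\delta$, $Z(t)\in\mathcal B$ and $F(Z(t))-F(Z_*)\le m/2$. By (16), the output cannot reach the boundary of $\mathcal B$ during $[t,t+1]$. At time $t+1$, either $F$ has decreased or $F-F(Z_*)\le m/4+\delta\le m/2$. By induction the output remains in $\mathcal B$ forever.

Since $f$ is coercive, the flow is bounded and all its limit points are critical. Their output is $Z_*$, so they are rotations of $\Theta_{r_{\rm dyn}}$. ∎

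## C The Scalar Chain

We first record two facts about (3).

**Boundedness.** Homogeneity and $\langle z-y,z\rangle\ge-|y|^2/4$ give $\langle\theta,\nabla f_t(\theta)\rangle\ge\lambda|\theta|^2-C$ for every batch. Any sufficiently large ball is therefore invariant once $\eta$ is small.

**Tracking.** On such a ball, the Azuma–Hoeffding and Gronwall inequalities give, for fixed $T,\delta>0$ and uniformly in the starting point,

$$\mathbb P\Big(\max_{t\le\lceil T/\eta\rceil}|\theta_t-\theta(\eta t)|>\delta\Big)\le Ce^{-c/\eta}. \tag{17}$$

Substitution shows that $\Theta(w_t)$ solves (3) exactly when $w_t$ solves (4). So (17) also applies to the chains.

Fix $k\le r$ and drop the index. Let $\bar w=y^{1/L}$, and write (4) as $w_{t+1}=w_t-\eta X(w_t,\xi_t)$, where

$$X(w,\xi)=\lambda w-\xi w^M(y-w^L)/N=\lambda w\,(1-\xi/\rho(w)).$$

For small $\eta$, each update is an increasing map of $[0,\bar w]$ into itself.

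Because $M\ge2$ and $\xi\le1/q$, there is $\delta_0\in(0,w^-/4)$ such that $w_{t+1}\le(1-\eta\lambda/2)w_t$ whenever $w_t\le\delta_0$, whatever the batch. Define the *extinction time*

$$E=\min\{t:w_t\le\delta_0\}.$$

Let $\mathcal H(w,p)=\log\mathbb Ee^{pX(w,\xi)}$. It is convex in $p$ and vanishes at $p=0$. It equals $B$ times the logarithm of the left side of (5), evaluated at $\varphi=p\lambda w/B$.

For $w\in(w^-,w^+)$, the slope of $\mathcal H$ at $p=0$ is negative, and $\mathcal H\to\infty$ as $p\to\infty$. Its unique positive zero is

$$p_*(w)=B\,\varphi(q,\rho(w))/(\lambda w).$$

For all other $w\in(0,\bar w]$, Jensen's inequality gives $\mathcal H(w,p)>0$ for every $p>0$. Extend $p_*$ by zero outside $(w^-,w^+)$. Then $p_*$ is continuous and $\int_0^{\bar w}p_*=V$. For $w>0$, we have $\mathcal H<0$ when $0<p<p_*$, and $\mathcal H>0$ when $p>p_*$.

**Lemma C.1.** *Fix $\epsilon>0$ and $x\in(w^-,w^+)$. For small $\eta$, all $t$ and all $w\in[0,\bar w]$,*

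$$\mathbb P_{\bar w}\Big(\min_{u\le t}w_u\le x\Big)\le(t+1)\exp\Big(-\frac1\eta\Big[\int_x^{\bar w}p_*-\epsilon\Big]\Big), \tag{18}$$

$$\mathbb P_w(E\le C/\eta)\ge\exp\Big(-\frac1\eta\Big[\int_0^wp_*+\epsilon\Big]\Big). \tag{19}$$

*Consequently, for the chain started at $\bar w$, $\eta\log E\to V$ in probability.*

*Proof.* For a smooth $p\ge0$ on $[0,\bar w]$, put $\Psi(w)=\int_w^{\bar w}p$. Taylor's formula gives

$$\Psi(w_{t+1})-\Psi(w_t)=\eta\,p(w_t)X(w_t,\xi_t)+O(\eta^2). \tag{20}$$

For (18), choose $x'\in(x,w^+)$ and $p$ such that

$$0<p<p_*\text{ on }[x,x'],\qquad \Psi(x')\le\epsilon/3,\qquad \Psi(x)\ge\int_x^{\bar w}p_*-\epsilon/3 .$$

By (20), one step multiplies $e^{\Psi(w_t)/\eta}$, in conditional expectation, by $\exp(\mathcal H(w_t,p(w_t))+O(\eta))$. This factor is at most one on $[x,x']$. Above $x'$, the expected new value is at most $Ce^{\epsilon/(3\eta)}$. Stopped on entering $[0,x]$, the process thus has expectation at most $1+Cte^{\epsilon/(3\eta)}$ at time $t$. Markov's inequality gives (18).

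For (19), choose $p$ with $p_*<p\le p_*+\epsilon/(2\bar w)$. Tilt each step before $E$ by the density $\exp(pX-\mathcal H)$, evaluated at $w_t$ and $p(w_t)$. By convexity and compactness, the tilted mean of $X$ is $\partial_p\mathcal H\ge\mathcal H/p\ge c$ on $[\delta_0,\bar w]$. Optional stopping bounds the tilted mean of $E$ by $\bar w/(c\eta)$. So $E\le C/\eta$ with tilted probability at least $1/2$.

On that event, (20) and $\mathcal H\ge0$ show that the density of the original law with respect to the tilted one is at least $\exp(-\eta^{-1}\int_0^wp-C')$. This proves (19).

Letting $x\downarrow w^-$ in (18) gives the lower bound on $\eta\log E$. Applying (19) to consecutive blocks of $\lceil C/\eta\rceil$ steps gives the upper bound. ∎

**Lemma C.2.** *For each $\gamma>0$ there is $\Lambda\geq1$ such that, for small $\eta$, with probability at least $1-\gamma$ we have $E_j\le\Lambda E_k$ for all $j,k\le r$ with $n_j=n_k$.*

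*Proof.* The updates are increasing and the chain starts at its largest state. The Markov property therefore gives

$$\mathbb P(E>t+u)\le\mathbb P(E>t)\,\mathbb P(E>u).$$

Let $m$ be the least integer with $\mathbb P(E>m)\le1/2$. It tends to infinity as $\eta\to0$. For every integer $i\ge1$,

$$\mathbb P(E>im)\le2^{-i},\qquad \mathbb P\big(E>\lfloor(m-1)/i\rfloor\big)\ge2^{-1/i}.$$

Thus $E/m$ is tight in $(0,\infty)$. Equal-sized classes have chains with the same law, and a union bound finishes the proof. ∎

Call a step *$\delta$-bad* if the chain is farther than $\delta$ from both $0$ and $w^+$.

**Lemma C.3.** *Fix $\delta>0$, let $T$ be sufficiently large, and put $t_1=\lceil T/\eta\rceil$. With probability tending to one, for every $t\ge t_1$, at most $\delta(t-t_1)$ steps in $[t_1,t)$ are $\delta$-bad.*

*Proof.* Choose a small closed interval $J\subset(\delta_0,w^+)$, with $w^-$ in its interior, such that $\int_0^{\max J}p_*\le V/10$. For large $T$, the mean flow started outside $J$ is within $\delta/2$ of $0$ or $w^+$ from time $T$ on.

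Call $u\ge t_1$ *deviant* if $w_u$ differs by more than $\delta/2$ from the mean flow run for time $\eta t_1$ from $w_{u-t_1}$. Every bad step $u\ge t_1$ is deviant or has $w_{u-t_1}\in J$. Each of the following holds with probability tending to one.

1. *There is no visit to $J$ before $e^{V/(2\eta)}$.* This follows from (18).
2. *There are at most $e^{V/(4\eta)}$ visits to $J$ in total.* By (19), each visit is followed by extinction within $C/\eta$ steps with probability at least $e^{-V/(5\eta)}$. The expected number of visits is thus at most $(1+C/\eta)e^{V/(5\eta)}$.
3. *There is no bad step after $e^{2V/\eta}$.* This follows from Lemma C.1 and the geometric decay after $E$.
4. *For every $t\le e^{2V/\eta}$, at most $2e^{-c/(2\eta)}t$ steps before $t$ are deviant.* Each step is deviant with probability at most $Ce^{-c/\eta}$, by (17). Apply Markov's inequality at the $O(1/\eta)$ relevant powers of two.

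So, for some $c'>0$, at most $e^{-c'/\eta}t$ steps in $[t_1,t)$ are bad, for every $t$. This integer count is zero when $t<e^{c'/\eta}$. For larger $t$ and small $\eta$, it is at most $\delta(t-t_1)$. ∎

## D Proofs of Theorems 4.1 and 4.2

### D.1 Proof of Theorem 4.1

**Step 1: one update.** Let $\Delta_t=\operatorname{dist}(\theta_t,\Theta(w_t))$. If it vanishes, it remains zero, so suppose it is positive. Rotate $\theta_t$ to attain the distance, and put $v=\theta_t-\Theta(w_t)$.

The update commutes with rotations, and both trajectories use the same batch. Hence $\Delta_{t+1}\le e^{\eta\zeta_t}\Delta_t$, where

$$\zeta_t=\frac1\eta\log\frac{|v-\eta(\nabla f_t(\theta_t)-\nabla f_t(\Theta(w_t)))|}{|v|}.$$

Both trajectories stay in a fixed ball, so $|\zeta_t|\le C_0$. The conditional mean $\bar\zeta_t$ given the past satisfies

$$\bar\zeta_t\le-\frac{\langle v,\nabla f(\theta_t)-\nabla f(\Theta(w_t))\rangle}{|v|^2}+C\eta .$$

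Suppose that $\eta\le\delta$ and $\Delta_t\le\delta$, and that step $t$ is not $\delta$-bad for any class $k\leq r$. For small $\delta$, the state $\Theta(w_t)$ is then within $C\delta$ of $\Theta_{S_t}$, where

$$S_t=\{k\le r:E_k>t\}.$$

By optimality of the rotation, $v$ is orthogonal to all infinitesimal rotations of $\Theta(w_t)$. Every unit tangent vector to the rotations of $\Theta_{S_t}$ is generated by a bounded tuple of skew-symmetric matrices. So the component of $v$ in that tangent space has norm at most $C\delta|v|$.

Lemma A.2 now provides $c_0,C_1>0$, independent of small $\delta$, such that

$$\bar\zeta_t\le C_1\delta\ \text{ if }S_t\text{ is ordered},\qquad \bar\zeta_t\le-c_0\ \text{ if }S_t\text{ is strictly ordered}. \tag{21}$$

**Step 2: choice of constants.** Take $\Lambda$ from Lemma C.2 with failure probability $\gamma/2$. Choose $\delta$ small enough for (21) and for

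$$\big((c_0+C_0)K+C_1\big)\delta\le\frac{c_0}{4\Lambda}.$$

The gradient flows from $\theta_0$ and from $\Theta(w_0)$ both approach the rotations of $\Theta_r$. By (17), we can choose $T$ large enough for Lemma C.3 and so that $\Delta_{t_1}\le\delta/3$ with probability tending to one.

**Step 3: a positive fraction of the steps contract.** The left side of (5) increases strictly with $\rho$. It decreases with $q$, because $q(1-e^{-a/q})$ increases with $q$ for $a>0$. Thus $\varphi$ decreases strictly in $\rho$ and increases in $q$.

If $n_k>n_j$, then $\rho_k<\rho_j$, $q_k\ge q_j$, and $(w_k^-,w_k^+)\supset(w_j^-,w_j^+)$. Therefore $V_k>V_j$. By Lemma C.1, with probability tending to one, extinction times of different-sized classes are ordered by size and separated by factors $e^{c/\eta}$. They also all exceed $e^{c/\eta}t_1$.

On this event $S_t$ is always ordered. It is strictly ordered except in the windows between the first and last extinction within a group of equal-sized classes. By Lemma C.2, a window that starts at time $a$ ends by time $\Lambda a$.

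If no window has started before $t$, all steps in $[t_1,t)$ lie outside the windows. Otherwise, let $a$ be the start of the latest one. Earlier windows and $[0,t_1]$ together have length at most $a/2$. The number of steps in $[t_1,t)$ outside all windows is then at least

$$\frac a2+(t-\Lambda a)_+\ge\frac t{2\Lambda}.$$

Combine this count with Lemma C.3 and (21), using $\bar\zeta_u\le C_0$ on bad steps. As long as $\Delta_u\le\delta$ on $[t_1,t)$,

$$\sum_{u=t_1}^{t-1}\bar\zeta_u\le-\frac{c_0}{4\Lambda}(t-t_1).$$

**Step 4: conclusion.** The martingale differences $\zeta_u-\bar\zeta_u$ are bounded. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales show that, with probability at least $1-e^{-c/\eta}$,

$$\sum_{u=t_1}^{t-1}(\zeta_u-\bar\zeta_u)\le\frac{c_0}{8\Lambda}(t-t_1)+\frac1\eta\qquad\text{for all }t\ge t_1 .$$

For small $\eta$, all the events above hold together with probability at least $1-\gamma$. On their intersection, induction on $t$ gives

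$$\Delta_t\le\frac{e\delta}3\exp\Big(-\frac{c_0\,\eta\,(t-t_1)}{8\Lambda}\Big)<\delta\qquad\text{for all }t\ge t_1 .$$

For $t\le t_1$, both $\Delta_t$ and $\eta t$ are bounded. Enlarging $C$ completes the proof. ∎

### D.2 Proof of Theorem 4.2

(a) Row norms of $W_M$ are invariant under rotations. On the event of Theorem 4.1, the $k$-th row norm differs from $w_{k,t}$ by at most $Ce^{-c\eta t}$.

Fix $0<\epsilon<V_k$. By Lemma C.1, with probability tending to one, $w_{k,t}>w_k^-$ up to time $e^{(V_k-\epsilon)/\eta}$, and $w_{k,t}\le w_k^-/4$ forever after time $e^{(V_k+\epsilon)/\eta}$. Since $\gamma$ and $\epsilon$ are arbitrary, $\eta\log T_k\to V_k$ in probability. All chains decay geometrically after extinction, so $\theta_t\to0$ on the same events.

(b) Let $t=\lfloor e^{\tau/\eta}\rfloor$. If $V_k<\tau$, then $w_{k,t}\to0$ in probability, by Lemma C.1 and the geometric decay.

If $V_k>\tau$, choose $x\in(w_k^-,w_k^+)$ with $\int_x^{\bar w}p_*>\tau$. By (18), the chain stays above $x$ until time $t$ with probability tending to one. The mean flow carries $[x,\bar w]$ uniformly to $w_k^+$. Applying (17) to the last $\lceil T/\eta\rceil$ steps, with $T$ large, gives $w_{k,t}\to w_k^+$ in probability. Theorem 4.1 transfers these limits to $\theta_t$.

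(c) Monotonicity was proved in Step 3 above. By (5), $\varphi<\log\frac1{1-q}$, and $\varphi$ tends to this bound as $\rho\to0$.

As $\lambda\to0$, we have $w_k^+\to y_k^{1/L}$ and $w_k^-\sim(N\lambda/y_k)^{1/(M-1)}$. The interval of integration in (6) thus has $dw/w$-measure

$$\frac{\log(1/\lambda)}{M-1}+O(1).$$

For each fixed $\epsilon>0$, the part of this interval on which $\rho_k>\epsilon$ has bounded measure. This gives (7). ∎
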